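# The Signature Kernel Computes an Optimal Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the signature distance between two paths measures at large scale. The exponential growth rate of the signature kernel under dilation is at most the value of a time-warping problem, in which matched increments earn the square root of their inner product and conflicting increments are skipped. Cancellations can make this bound strict. Our main result is that it is attained almost surely once both paths carry Gaussian noise of finite smoothness, however small, with no sign condition on the velocities. We deduce a two-path version of the formula that recovers length from the signature. We also show that the robust signature distance turns into an elastic shape distance as its normalization radius grows, so that the associated Nadaraya–Watson estimator inherits the guarantees of elastic kernel regression.

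## 1 Introduction

Distance-based learning from sequential data usually takes one of two routes. Dynamic time warping (DTW) and elastic shape analysis (Srivastava et al., 2011) optimize over all monotone matchings of two paths. Signature methods map each path separately into a Hilbert space and involve no optimization.

Bayer, Gogolashvili and Pelizzari (2025) take the second route and use the signature distance in a Nadaraya–Watson estimator. Their classifier is often competitive with DTW although it never aligns two series. It also improves on 16 of 21 datasets when the signature is replaced by the robust signature of Chevyrev and Oberhauser (2022), which they introduce as a guard against outliers. This suggests a question: *does the robust signature distance align paths implicitly, and if so, by which criterion?*

We show that it does. The governing quantity is

$$A(x,y)=\sup_{\sigma,\tau}\int_0^1\Big\langle \tfrac{d}{dt}x_{\sigma(t)},\tfrac{d}{dt}y_{\tau(t)}\Big\rangle_+^{1/2}\,dt, \tag{1}$$

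where $\sigma,\tau$ are time changes. For typical pairs of paths,

$$|\langle \mathrm{Sig}(\lambda x),\mathrm{Sig}(\lambda y)\rangle|=e^{2\lambda A(x,y)+o(\lambda)}.$$

The closest results concern the diagonal $x=y$, where $A$ is the length. Hambly and Lyons (2010) recovered the length of a unit-speed $C^1$ curve from the growth of its signature. Medwed (2026) extended this to all tree-reduced paths of bounded variation, as conjectured by Chang et al. (2018). Cass et al. (2021) expressed signature inner products through order statistics and used this to study the diagonal. To our knowledge, the growth rate for two different paths had not been determined. On the applied side, Király and Oberhauser (2019) related the construction of the signature kernel to the global alignment kernel, and Celledoni et al. (2019) observed that signatures and elastic distances produce similar clusters.

If all velocities of $x$ and $y$ have positive inner products, the kernel is a sum of positive terms. In that case (1) is the functional found by Deuschel and Zeitouni (1995) for longest increasing subsequences. The difficulty lies in the signs: in general, exponentially large terms cancel, and they can cancel completely.

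**Contributions.** (i) We prove the upper bound by $A$ for all paths, and equality for random paths without any sign condition. (ii) We determine the growth of the inner product of two signature levels. (iii) We identify the large-radius limit of the robust signature distance and derive risk bounds for local regression.

The main device is a fixed tensor of degree six. Inserted into both signatures, it makes their inner product factorize exactly along a prescribed alignment. Insertions have been used before to localize within a single signature (Lyons and Xu, 2018; Chang and Lyons, 2019; Medwed, 2026).

Section 2 fixes notation, Section 3 states the main results, and Section 4 applies them. The proofs are in the appendices.

## 2 Notations and Background

Let $V=\mathbb R^{1+d}$, $d\ge1$, have orthonormal basis $e_0,\dots,e_d$. A *path* is an absolutely continuous map $x:[0,1]\to V$ with $x_0=0$. Its length is $L_x=\|x\|_1=\int_0^1|\dot x_t|\,dt$. Its signature has levels

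$$\mathrm{Sig}(x)^{(n)}=\int_{t_1<\dots<t_n}dx_{t_1}\otimes\cdots\otimes dx_{t_n}.$$

Tensors carry the Euclidean inner product, and $\varrho^{\mathrm{Sig}}(x,y)=\|\mathrm{Sig}(x)-\mathrm{Sig}(y)\|$. For $z\in\mathbb C$ we put

$$k_z(x,y)=\sum_{n\ge0}z^{2n}\big\langle \mathrm{Sig}(x)^{(n)},\mathrm{Sig}(y)^{(n)}\big\rangle .$$

For $\lambda>0$, $k_\lambda(x,y)$ is the signature kernel of $\lambda x$ and $\lambda y$.

We treat two settings together. Fix either $E=V$ or $E=\mathrm{span}(e_1,\dots,e_d)$, and call $x$ *admissible* if $\dot x-e_0\in E$ almost everywhere. In the first case all paths are admissible. In the second, the admissible paths are the time-augmented ones.

For $\alpha\in(0,1]$ and $\Lambda\ge1$, let $\mathcal X_\Lambda$ be the set of admissible paths with $\|\dot x\|_{C^\alpha}=\|\dot x\|_\infty+[\dot x]_\alpha\le\Lambda$. Throughout, $\kappa=\alpha/10$.

The robust signature is $\mathrm{RSig}(x)=\mathrm{Sig}(\lambda x)$, where $\lambda$ solves $\|\mathrm{Sig}(\lambda x)\|^2=\Psi(\|\mathrm{Sig}(x)\|)$. Here $\Psi$ is an increasing function with finite supremum $R^2>1$, and we call $R$ the *normalization radius*. For a time-augmented path, let $\lambda_R(x)>0$ be the unique number with $\|\mathrm{Sig}(\lambda_R(x)x)\|=R$. We study the robust distance when the normalization is saturated:

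$$\varrho_R(x,y):=\lim_{c\to\infty}\|\mathrm{RSig}(cx)-\mathrm{RSig}(cy)\|=\|\mathrm{Sig}(\lambda_R(x)x)-\mathrm{Sig}(\lambda_R(y)y)\|.$$

## 3 Alignment with signatures

### 3.1 The alignment score

**Definition 1.** An *alignment* is a pair $(\sigma,\tau)$ of nondecreasing, absolutely continuous maps of $[0,1]$ onto itself. The *alignment score* $A(x,y)$ is the supremum (1) over all alignments. The *elastic distance* between nonconstant paths is given by

$$\mathsf d(x,y)^2=2-\frac{2A(x,y)}{\sqrt{L_xL_y}}.$$

By Cauchy–Schwarz, $0\le A(x,y)\le\sqrt{L_xL_y}$ and $A(x,x)=L_x$. As in DTW, one path may wait while the other moves.

**Remark 2.** Let $p,q$ be the velocities of $x\circ\sigma/L_x$ and $y\circ\tau/L_y$, and let $\vartheta$ be their angle. Then

$$\mathsf d^2=\inf_{\sigma,\tau}\int_0^1\big(\sqrt{|p|}-\sqrt{|q|}\big)^2+2\sqrt{|p||q|}\,\big(1-\sqrt{(\cos\vartheta)_+}\big)\,dt .$$

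The first term penalizes stretching and the second bending. Removing the last square root changes the integrand by a factor of at most two. It gives the square root velocity distance of Srivastava et al. (2011), where obtuse matches can likewise be skipped (Lahiri et al., 2015). We do not use or claim a triangle inequality for $\mathsf d$.

### 3.2 Growth of the signature kernel

**Theorem 3.** *For all paths $x,y$,*

$$\limsup_{\lambda\to\infty}\frac1{2\lambda}\log|k_\lambda(x,y)|\le A(x,y).$$

This already reflects cancellation, since estimating the series termwise would replace the positive part in (1) by an absolute value. Further cancellation is possible.

**Example 4.** Let $y_t=(t,t)$ and $x_t=(t,\frac{\sin 2\pi t}{2\pi}-t)$, so that $\langle\dot x_s,\dot y_t\rangle=\cos2\pi s$. Since $y$ is a line,

$$k_\lambda(x,y)=\sum_n\frac{\lambda^{2n}\langle x_1,y_1\rangle^n}{n!^2}=1\quad\text{for all }\lambda .$$

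On the other hand, $A(x,y)=(\int_0^1(\cos2\pi s)_+ds)^{1/2}=\pi^{-1/2}$.

Our main result shows that noise destroys this effect. Let $C_0^m$ be the space of functions in $C^m([0,1];E)$ that vanish at $0$ together with their first $m$ derivatives.

**Assumption 5.** $X$ and $X'$ are independent admissible Gaussian paths. Their velocities are almost surely in $C^\alpha$, and the Cameron–Martin spaces of both velocities contain $C_0^m$ for some $m\in\mathbb N$.

For example, take any two admissible $C^{1,\alpha}$ paths with $\alpha<1/2$, and add to their velocities independent $E$-valued Brownian motions of arbitrarily small variance. Repeatedly integrated Brownian motions work equally well.

**Theorem 6.** *Under Assumption 5, almost surely,*

$$\Big|\frac1{2\lambda}\log|k_\lambda(X,X')|-A(X,X')\Big|\le4\lambda^{-\kappa}\log\lambda \tag{2}$$

*for all large integers $\lambda$, and for all real $\lambda\ge2$ outside a set of finite Lebesgue measure.*

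The exceptional set allows for zeros of $\lambda\mapsto k_\lambda$.

**Remark 7.** The score $A$ is continuous for $\|\cdot\|_1$, by (5) below. Hence the admissible pairs with equality in Theorem 3 form a $G_\delta$ set, which is dense by Theorem 6. In particular, no smaller continuous functional can replace $A$ in Theorem 3.

At a single signature level, conflicting increments do contribute, but at a right angle to the others.

**Corollary 8.** *Under Assumption 5, almost surely,*

$$\limsup_{n\to\infty}\big|\big\langle n!\,\mathrm{Sig}(X)^{(n)},n!\,\mathrm{Sig}(X')^{(n)}\big\rangle\big|^{\frac1{2n}}=\sup_{\sigma,\tau}\bigg|\int_0^1\sqrt{\big\langle \tfrac d{dt}X_{\sigma(t)},\tfrac d{dt}X'_{\tau(t)}\big\rangle}\,dt\bigg|,$$

*where $\sqrt a=i\sqrt{|a|}$ for $a<0$. The inequality "$\le$" holds for every pair of paths.*

For two equal paths, the same identity is the length formula of Hambly and Lyons. Theorems 3 and 6 and Corollary 8 are proved in Appendix A.

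### 3.3 Robustification

In this subsection and in Section 4, all paths are time-augmented. Constants depend only on $\alpha,\Lambda,d$. Define the similarity

$$s_R(x,y)=1-\frac{\varrho_R(x,y)^2}{2R^2}.$$

It behaves like a Gaussian kernel in the elastic distance, with squared bandwidth $1/\log R$. For nearby paths this requires no noise.

**Theorem 9.** *There are $\rho_0\in(0,1]$ and $C$ such that, for all large $R$ and with $\eta=C(\log R)^{-\kappa}$:*

1. *$|s_R(x,y)|\le R^{-\mathsf d(x,y)^2+\eta}$ for all $x,y\in\mathcal X_\Lambda$;*
2. *$s_R(x,y)\ge R^{-\mathsf d(x,y)^2-\eta}$ for all $x,y\in\mathcal X_\Lambda$ with $\mathsf d(x,y)\le\rho_0$.*

*Moreover, under Assumption 5, almost surely*

$$|s_R(X,X')|=R^{-\mathsf d(X,X')^2+o(1)}$$

*as $\log R\to\infty$ outside a set of finite measure.*

The proof is in Appendix B.

**Remark 10.** Parts 1 and 2 tolerate an error $O(R^{-2})$ in $s_R$. Their proof therefore also covers $\mathrm{RSig}(cx)$ for finite $c$, once $\Psi(c)\ge R^2-1$. It likewise covers truncation at any level $N\ge11\log R$: the proof gives $\lambda_R(x)L_x\le2\log R$, so each discarded level $n$ has norm at most $2^{-n}$.

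## 4 Application

### 4.1 Local regression

Let $(X^{(i)},Y^{(i)})_{i\le M}$ be independent copies of $(X,Y)\in\mathcal X_\Lambda\times[-1,1]$, with an arbitrary law, and let $F(x)=\mathbb E[Y|X=x]$. Following Bayer et al. (2025), take a kernel with $b1_{[0,1]}\le K\le B1_{[0,1]}$, $b>0$, and set

$$\widehat F(x)=\frac{\sum_iY^{(i)}K(\varrho_R(x,X^{(i)})/h)}{\sum_iK(\varrho_R(x,X^{(i)})/h)},$$

with $0/0=0$. Their bounds assume that $F$ is Hölder for the signature distance itself. We assume only

$$|F(x)-F(y)|\le L_F\,\mathsf d(x,y)^\beta,\qquad x,y\in\mathcal X_\Lambda. \tag{3}$$

The next lemma makes (3) easy to check.

**Lemma 11.** *For $x,y\in\mathcal X_\Lambda$,*

$$C^{-1}\inf_{\sigma,\tau}\|x\circ\sigma-y\circ\tau\|_1\le\mathsf d(x,y)\le C\|\dot x-\dot y\|_\infty,$$

*and $\|x-y\|_\infty\le C\,\mathsf d(x,y)$.*

Thus (3) holds for every reparametrization-invariant functional that is $\beta$-Hölder in 1-variation on bounded sets. Examples are length, running maxima, and solution maps of differential equations with $C_b^2$ coefficients. The signature is itself Lipschitz in this sense (Friz and Victoir, 2010), so every $\varrho^{\mathrm{Sig}}$-Hölder function is included.

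**Corollary 12.** *Assume (3). There is a constant $C_1$ such that, if $0<\rho\le\rho_0$, $\log R\ge C_1\rho^{-2/\kappa}$ and $h^2=2R^2(1-R^{-2\rho^2})$, then for every $x\in\mathcal X_\Lambda$*

$$\{\mathsf d(x,\cdot)\le\rho\}\subset\{\varrho_R(x,\cdot)\le h\}\subset\{\mathsf d(x,\cdot)\le2\rho\} \tag{4}$$

*within $\mathcal X_\Lambda$, and*

$$\mathbb E\big(\widehat F(x)-F(x)\big)^2\le L_F^2(2\rho)^{2\beta}+\frac{3B}{bM\,\mathbb P[\mathsf d(x,X)\le\rho]} .$$

*For a suitable $\rho\asymp(\log M)^{-\alpha}$, the integrated risk satisfies $\mathbb E(\widehat F(X)-F(X))^2=O((\log M)^{-2\alpha\beta})$, uniformly over the law of $X$.*

### 4.2 Nearest-neighbour classification

Fix a query $x$ and finitely many training paths in $\mathcal X_\Lambda$. Suppose the $\mathsf d$-nearest neighbour is unique and lies within distance $\rho_0$. By Theorem 9, it is also the $\varrho_R$-nearest neighbour for all large $R$.

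Without normalization the outcome is different. If $y\ne x$ and $L_y\ge L_x$, then $A(x,y)<L_y$ by Lemma 11. Theorem 3 and Lemma 17 below give

$$\varrho^{\mathrm{Sig}}(\lambda x,\lambda y)^2-k_\lambda(x,x)=e^{2\lambda L_y+o(\lambda)} .$$

Among such training paths, the plain signature distance eventually selects one of minimal length, whatever its shape. So the normalization does more than damp outliers: it removes the term that hides the alignment.

## 5 Conclusion

At large scale, the signature kernel of two typical paths evaluates an elastic matching problem. The normalization radius of the robust signature controls how sharply it does so.

The results are asymptotic, and the exponent $\kappa$ is not optimized. They require high signature levels, so they do not by themselves explain experiments at levels up to five. We leave open the growth rate for analytic paths, where Example 4 shows that (1) can fail, and for rough paths.

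## Appendix A. Growth Guarantees

The proof has four steps:

1. The upper bound holds on a complex neighbourhood of every pair of paths.
2. A nearby pair of polygons almost attains it.
3. By complex interpolation, so does a very small smooth perturbation.
4. By Gaussian anti-concentration, so does the random pair itself.

Constants $C$ may change from line to line. They, and the meaning of "large $\lambda$", may depend on $\alpha,\Lambda,d,m$, the angle $\theta$ below, and the Gaussian laws. Inner products are extended bilinearly to complex vectors, and we omit the symbol $\otimes$.

### A.1 Preliminaries

**Complex dilations.** Write $z=\lambda e^{i\theta}$ with $\theta\in[0,\pi/2]$. For real $a$ put

$$g_\theta(a)=\cos\theta\,\sqrt{a_+}+\sin\theta\,\sqrt{a_-},\qquad\text{so that}\quad|\mathrm{Re}(z\sqrt a)|=\lambda g_\theta(a).$$

Define $A_\theta$ by (1) with $g_\theta$ in place of $(\cdot)_+^{1/2}$, so that $A_0=A$. Since $|g_\theta(a)-g_\theta(b)|\le|a-b|^{1/2}$, Cauchy–Schwarz gives

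$$|A_\theta(x,y)-A_\theta(\bar x,y)|\le(\|x-\bar x\|_1L_y)^{1/2}, \tag{5}$$

and similarly in the second argument.

**Polygons.** An *$r$-polygon* is a path that is linear on each interval $[(i-1)/r,i/r]$. For two $r$-polygons $\bar x,\bar y$, the inner product of the velocities is constant on each cell of the $r\times r$ grid in $[0,1]^2$.

An alignment is a monotone curve in the square, and it splits into at most $2r$ arcs, each within a closed cell. By Cauchy–Schwarz, replacing an arc by its chord does not lower the score. By compactness, there are therefore points $\mathbf 0=p_0\le\dots\le p_n=\mathbf 1$, with $n\le2r$ and each rectangle $[p_{j-1},p_j]$ inside a cell, such that

$$A_\theta(\bar x,\bar y)=\sum_{j=1}^ng_\theta(\langle v_j,v_j'\rangle). \tag{6}$$

Here $v_j,v_j'$ are the increments of $\bar x,\bar y$ over the two sides of the rectangle. They may be zero.

**Bessel functions.** Let $J(\xi)=\sum_n\xi^n/n!^2=I_0(2\sqrt\xi)$. Poisson's integrals for $I_0$ and $I_1$ give

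$$|J(\xi)|,\ |J'(\xi)|\le e^{2|\mathrm{Re}\sqrt\xi|}. \tag{7}$$

The function $I_0$ is even and has only imaginary zeros. On every ray in the open right half-plane, $I_0(\xi)\sim e^\xi/\sqrt{2\pi\xi}$. Hence, for some $c_\theta>0$,

$$|J(z^2a)|\ge\frac{c_\theta\,e^{2\lambda g_\theta(a)}}{1+\lambda\sqrt{|a|}}\qquad\text{if }a=0\text{ or }g_\theta(a)>0. \tag{8}$$

**Chains.** Order the square coordinatewise. For an integrable function $a$ and $p\le q$, let

$$\mathcal K[a](p,q)=\sum_{n\ge0}\int_{p<p_1<\dots<p_n<q}a(p_1)\cdots a(p_n)\,dp_1\cdots dp_n .$$

We drop the arguments when $(p,q)=(\mathbf 0,\mathbf 1)$. Three facts follow directly from the definition.

- If $a(s,t)=\langle\dot x_s,\dot y_t\rangle$, then $k_z(x,y)=\mathcal K[z^2a]$.
- If $a$ is constant on $[p,q]$, then $\mathcal K[a](p,q)=J(a\cdot\mathrm{area}[p,q])$.
- If $|a(s,t)|\le f_1(s)f_2(t)$, then $\mathcal K[|a|]\le J(\int f_1\int f_2)$.

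Expanding the products and grouping consecutive factors $a$ gives

$$\mathcal K[a+b]=\sum_{n\ge0}\int_{p_1<\dots<p_n}\mathcal K[a](\mathbf 0,p_1)\,b(p_1)\,\mathcal K[a](p_1,p_2)\cdots b(p_n)\,\mathcal K[a](p_n,\mathbf 1). \tag{9}$$

### A.2 The upper bound

**Lemma 13.** *Let $\bar x,\bar y$ be real $r$-polygons of length at most $L$. Let $x,y$ be complex paths with $\|x-\bar x\|_1,\|y-\bar y\|_1\le\epsilon$, where $0<\epsilon\le L$. Then*

$$|k_z(x,y)|\le(3+2\lambda^2L^2)^{2r}\exp\big(2\lambda A_\theta(\bar x,\bar y)+5\lambda\sqrt{L\epsilon}\big).$$

*Proof.* Let $\bar a(s,t)=\langle\dot{\bar x}_s,\dot{\bar y}_t\rangle$. Let $W(p,q)$ be the supremum of $\int g_\theta(\bar a(\sigma,\tau))\sqrt{\dot\sigma\dot\tau}$ over monotone curves from $p$ to $q$. It is nonnegative and superadditive. Let $N(p,q)$ count the grid lines that strictly separate $p$ from $q$, and put $\Gamma=3+2\lambda^2L^2$. We claim that

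$$|\mathcal K[z^2\bar a](p,q)|\le\Gamma^{N(p,q)}e^{2\lambda W(p,q)}. \tag{10}$$

We may assume $p<q$, and we induct on $N=N(p,q)$. For $N=0$ the claim is (7).

For $N\ge1$, write $q=(s_1,t_1)$. The grid cuts $[p,q]$ into rectangles; let $[s_0,s_1]\times[t_0,t_1]$ be the upper right one. On it, $U=\mathcal K[z^2\bar a](p,\cdot)$ solves the Goursat equation $U_{st}=cU$ (Salvi et al., 2021) with constant $c=z^2\bar a$. Put $\mathcal R(s,t)=J(c(s_1-s)(t_1-t))$. Riemann's formula (Courant and Hilbert, 1962), after an integration by parts, reads

$$U(q)=U(s_1,t_0)+U(s_0,t_1)-(U\mathcal R)(s_0,t_0)-\int_{s_0}^{s_1}(U\mathcal R_s)(s,t_0)\,ds-\int_{t_0}^{t_1}(U\mathcal R_t)(s_0,t)\,dt .$$

At each point $q'$ of the lower or left edge, either $N(p,q')<N$ or $U(q')=1$. In both cases $|U(q')|\le\Gamma^{N-1}e^{2\lambda W(p,q')}$. By (7), the values of $J$ and $J'$ arising at $q'$ are at most $e^{2\lambda W(q',q)}$ in modulus. Since $|c|(s_1-s_0)(t_1-t_0)\le\lambda^2L^2$, superadditivity gives (10).

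Now let $b(s,t)=\langle\dot x_s,\dot y_t\rangle-\bar a(s,t)$. Then $|b(s,t)|\le f_1(s)f_2(t)$, where

$$f_1=|\dot x-\dot{\bar x}|+\tfrac\epsilon L|\dot{\bar x}|,\qquad f_2=|\dot y|+\tfrac L\epsilon|\dot y-\dot{\bar y}|,\qquad\int f_1\int f_2\le6L\epsilon .$$

Apply (9) to $z^2\bar a+z^2b$ and insert (10). Along any chain, the counts $N$ sum to at most $2r$, and the scores $W$ sum to at most $A_\theta(\bar x,\bar y)$. The remaining factor is $\mathcal K[\lambda^2|b|]\le e^{5\lambda\sqrt{L\epsilon}}$. ∎

*Proof of Theorem 3.* The interpolating $r$-polygons of a path converge to it in $\|\cdot\|_1$. In Lemma 13, let first $\lambda\to\infty$ and then $r\to\infty$. With (5), this gives

$$\limsup_{\lambda\to\infty}\ \sup_{\theta}\Big(\frac1{2\lambda}\log|k_z(x,y)|-A_\theta(x,y)\Big)\le0. \tag{11}$$

The case $\theta=0$ is the theorem. ∎

From now on $r=\lceil\sqrt\lambda\rceil$. For $x,y\in\mathcal X_\Lambda$, the interpolating $r$-polygons $\bar x,\bar y$ are admissible and lie within $\Lambda\lambda^{-\alpha/2}$ of $x,y$ in $\|\cdot\|_1$. By Lemma 13 and (5), for large $\lambda$ and complex paths $u,u'$,

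$$|k_z(x+u,y+u')|\le e^{2\lambda A_\theta(x,y)+C\lambda^{1-\kappa}}\qquad\text{if }\|u\|_1,\|u'\|_1\le\lambda^{-2\kappa}. \tag{12}$$

### A.3 Enforcing an alignment

Define the *marker*

$$w=(e_0e_1-e_1e_0)(e_0e_1e_1-e_1e_1e_0)\,e_1\in V^{\otimes6},\qquad\langle w,w\rangle=4 .$$

**Lemma 14.** *For all complex vectors $v_j,v_j'$, with tensor exponentials,*

$$\big\langle e^{v_1}w\cdots e^{v_n}w,\ e^{v_1'}w\cdots e^{v_n'}w\big\rangle=4^n\prod_{j=1}^nJ(\langle v_j,v_j'\rangle).$$

*Proof.* We show that $\langle v^iw\,\mathbf a,(v')^lw\,\mathbf b\rangle=0$ whenever $i\ne l$, for all tensors $\mathbf a,\mathbf b$. By symmetry, assume $i<l$.

If $l\ge i+2$, the antisymmetric first factor of the left marker is paired with $v'v'$, which gives zero.

If $l=i+1$, letters 3 and 5 of the right marker face letters 4 and 6 of the left marker. In every word of $w$, letters 4 and 6 are both $e_1$, while one of letters 3 and 5 is $e_0$. Again the pairing vanishes.

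Consequently $\langle e^vw\,\mathbf a,e^{v'}w\,\mathbf b\rangle=4J(\langle v,v'\rangle)\langle\mathbf a,\mathbf b\rangle$, and the lemma follows by induction. ∎

The marker is a derivative of signatures of admissible paths. For $1\le l\le12$, let $\nu_l=e_0+e_1$ if $l\in\{2,6,8,11\}$, and $\nu_l=e_0$ otherwise. With $\partial_l=\partial/\partial\zeta_l$, put

$$\mathcal D_0=(\partial_1-\partial_4)(\partial_2-\partial_3)(\partial_5-\partial_{10})(\partial_6-\partial_7)(\partial_8-\partial_9)(\partial_{11}-\partial_{12}).$$

Each variable occurs once, and direct expansion gives

$$\mathcal D_0\big(e^{\zeta_1\nu_1}\cdots e^{\zeta_{12}\nu_{12}}\big)\big|_{\zeta=0}=w. \tag{13}$$

Every factor of $\mathcal D_0$ differentiates in a direction that preserves $\sum_l\zeta_l$.

**Lemma 15.** *For $x,y\in\mathcal X_\Lambda$ and large $\lambda$, there are $E$-valued paths $u,u'$ with*

$$|k_z(x+u,y+u')|\ge e^{2\lambda A_\theta(x,y)-C\lambda^{1-\kappa}}. \tag{14}$$

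*With their velocities extended by zero to $\mathbb R$, both satisfy, for $0<\delta\le1$,*

$$\|\dot u\|_\infty\le C,\qquad\|u\|_1\le C\lambda^{-\alpha/2},\qquad\|\dot u(\cdot-\delta)-\dot u\|_{L^1(\mathbb R)}\le C(\sqrt\lambda\,\delta+\delta^\alpha). \tag{15}$$

*Proof.* Take the decomposition (6) for $\bar x,\bar y$. Replace each pair $(v_j,v_j')$ of score zero by the two pairs $(v_j,0)$ and $(0,v_j')$. Then $n\le4r$, and (8) applies to every pair.

*A family of perturbations.* For $\zeta\in[0,\lambda^{-2}]^{12n}$, let $S(\zeta)$ be the sum of its coordinates. Define $x_\zeta$ as follows. It traverses the pieces $v_j$ at their original velocities, with all durations multiplied by $1-S(\zeta)$. After the $j$-th piece, it follows the velocities $\nu_1,\dots,\nu_{12}$ for times $\zeta_{j,1},\dots,\zeta_{j,12}$. This is an admissible path on $[0,1]$. By Chen's identity,

$$\mathrm{Sig}(zx_\zeta)=\prod_{j=1}^n\Big(e^{z(1-S(\zeta))v_j}\prod_{l=1}^{12}e^{z\zeta_{j,l}\nu_l}\Big).$$

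Define $y_{\zeta'}$ in the same way. Then $\Phi(\zeta,\zeta')=k_z(x_\zeta,y_{\zeta'})$ extends to an entire function of $24n$ variables. The norm $\sum_i\|\mathbf a^{(i)}\|$ on tensor series is submultiplicative, so $|\Phi|\le e^{C\lambda}$ on the polydisc of radius $1/(24n)$.

*A large derivative.* Let $\mathcal D$ be the product of the $2n$ copies of $\mathcal D_0$, one for each group of twelve variables. It does not act on $S(\zeta)$ or $S(\zeta')$. By (13), Lemma 14 and (8),

$$|\mathcal D\Phi(0)|=(4\lambda^{12})^n\prod_j|J(z^2\langle v_j,v_j'\rangle)|\ge e^{2\lambda A_\theta(\bar x,\bar y)-Cr\log\lambda}.$$

*A large value.* Let $P$ be the Taylor polynomial of $\Phi$ at $0$ of total degree $Q=\lceil C'\lambda\rceil\ge12n$. We have $24n\lambda^{-2}\le1/2$. So for large $C'$, Cauchy's estimates give $|\Phi-P|\le e^{C\lambda}2^{-Q}\le e^{-\lambda}$ on the cube $[0,\lambda^{-2}]^{24n}$.

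By Markov's inequality for polynomials, each partial derivative multiplies the supremum norm on this cube by at most $2Q^2\lambda^2$. Hence

$$|\mathcal D\Phi(0)|=|\mathcal DP(0)|\le(4Q^2\lambda^2)^{12n}\max_{\text{cube}}|P| .$$

Therefore $|\Phi(\zeta,\zeta')|\ge e^{2\lambda A_\theta(\bar x,\bar y)-Cr\log\lambda}$ at some point of the cube. Put $u=x_\zeta-x$ and $u'=y_{\zeta'}-y$. Then (14) follows from (5).

*Regularity.* The velocity of $x_\zeta$ is a bounded step function with $O(r)$ jumps. This gives the first and third bounds in (15). The endpoints of each piece move by at most $S(\zeta)\le12n\lambda^{-2}$, so $\|x_\zeta-\bar x\|_1\le Cn^2\lambda^{-2}\le C/\lambda$. This gives the second bound. ∎

### A.4 Smoothing the perturbation

Simply mollifying $u$ could restore the cancellations. We interpolate instead.

**Lemma 16.** *Fix $m$. For $x,y\in\mathcal X_\Lambda$ and large $\lambda$, inequality (14) holds, with a larger $C$, for some complex paths $u,u'$ whose velocities lie in the complexification of $C_0^m$ and have $C^m$-norm at most $\lambda^{-11}$.*

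*Proof.* Start from the paths $u,u'$ of Lemma 15. Let $\varphi$ be a smooth probability density with compact support in $(0,1)$. Let $\varphi_j$ be its rescaling to width $\delta_j=2^{-j}/\lambda$. Define paths $u_j$ on $[0,1]$ by

$$\dot u_0=\varphi_0*\dot u,\qquad\dot u_j=(\varphi_j-\varphi_{j-1})*\dot u\quad(j\ge1).$$

Then $u=\sum_ju_j$ and $\dot u_j\in C_0^m$. Since $\sqrt\lambda\,\delta_j\le\delta_j^{1/2}$, the bounds (15) give

$$\|u_j\|_1\le C\delta_j^{\alpha/2},\qquad\|\dot u_j\|_{C^m}\le C\delta_j^{-m}.$$

Put $u^\xi=\sum_j\delta_j^\xi u_j$ for $\mathrm{Re}\,\xi>-\alpha/2$, and define $u'^{\,\xi}$ likewise. On the strip $-\alpha/4\le\mathrm{Re}\,\xi\le m+12$ we have $\|u^\xi\|_1\le C\lambda^{-\alpha/4}\le\lambda^{-2\kappa}$. By (12), the holomorphic function

$$f(\xi)=e^{-2\lambda A_\theta(x,y)}\,k_z(x+u^\xi,y+u'^{\,\xi})$$

is bounded by $e^{C\lambda^{1-\kappa}}$ on this strip. By (14), $|f(0)|\ge e^{-C\lambda^{1-\kappa}}$.

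The point $0$ is interior to the strip, and the strip does not depend on $\lambda$. Hadamard's three-lines theorem therefore gives a point $\xi$ with $\mathrm{Re}\,\xi=m+12$ and $|f(\xi)|\ge e^{-C'\lambda^{1-\kappa}}$. At that point $\|\dot u^\xi\|_{C^m}\le C\sum_j\delta_j^{12}\le\lambda^{-11}$, and the same holds for $u'^{\,\xi}$. ∎

### A.5 Proofs of Theorem 6 and Corollary 8

We use two facts. Let $G$ be a centred Gaussian vector in a separable Banach space, with Cameron–Martin space $H$. Let $P$ be a continuous polynomial of degree at most $Q$, and write $\|P\|_2^2=\mathbb E|P(G)|^2$.

First, $P(G)$ has Wiener chaos components of order at most $Q$. Its derivatives along $H$ therefore satisfy, in Hilbert–Schmidt norm,

$$\mathbb E\|\nabla^jP(G)\|^2\le Q^j\|P\|_2^2 \tag{16}$$

(Bogachev, 1998, Chapter 5; Nualart, 2006, Section 1.2).

Second, if $P$ is real and $\|P\|_2>0$, then

$$\mathbb P\big[|P(G)|\le t\|P\|_2\big]\le C_0Q\,t^{1/Q},\qquad t>0, \tag{17}$$

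with an absolute constant $C_0$ (Carbery and Wright, 2001, Theorem 8). Their bound is dimension-free. It extends to our setting by conditioning on finitely many Gaussian coordinates and passing to the $L^2$ limit.

*Proof of Theorem 6.* We prove (2) for $k_z$ and $A_\theta$, for each fixed $\theta$.

Regard $Z=(X,X')$ as a Gaussian vector in the space of pairs of paths, normed by the larger of the two lengths. Let $H$ be its Cameron–Martin space. By Assumption 5 and the closed graph theorem, pairs with velocities in $C_0^m$ embed continuously into $H$.

*Localization.* Let $\epsilon=\lambda^{-10}$, and let $G,G'$ be independent copies of $Z-\mathbb EZ$. We may write

$$Z=Z_0+\epsilon G,\qquad Z_0=\mathbb EZ+\sqrt{1-\epsilon^2}\,G'.$$

By Fernique's theorem, the event $\Omega=\{\|\dot G\|_{C^\alpha}\le\lambda\}$ has probability at least $1-Ce^{-c\lambda^2}$. On $\Omega\cap\{Z\in\mathcal X_\Lambda^2\}$ we have $Z_0\in\mathcal X_{\Lambda+1}^2$.

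Condition on any value $Z_0\in\mathcal X_{\Lambda+1}^2$. On $\Omega$ we then have $Z\in\mathcal X_{\Lambda+2}^2$, and (5) gives $\lambda|A_\theta(Z)-A_\theta(Z_0)|\le1$.

*Polynomial approximation.* For complex pairs $\omega$, set

$$f(\omega)=e^{-2\lambda A_\theta(Z_0)}k_z(Z_0+\epsilon\omega),\qquad Q=\lceil\lambda^{1-\kappa}\rceil .$$

The function $f$ is entire, and (12) gives $|f|\le e^{CQ}$ for $\|\omega\|\le\lambda^9$. Let $P$ be its Taylor polynomial of degree $Q$ at $0$. Cauchy's estimates on complex lines give

$$|f(\omega)-P(\omega)|\le e^{CQ}(2\lambda^{-8})^Q\le\lambda^{-7Q}\qquad\text{for }\|\omega\|\le2\lambda. \tag{18}$$

*Lower bound on $\|P\|_2$.* On $\Omega$, apply Lemma 16 at $Z$ and divide the resulting perturbation by $\epsilon$. We obtain an element $\omega^*$ of the complexification of $H$, depending on $G$, with

$$\|\omega^*\|_H\le1,\qquad\|\omega^*\|\le1,\qquad|f(G+\omega^*)|\ge e^{-CQ}.$$

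By (18) and Taylor's formula, on $\Omega$,

$$e^{-CQ}\le|P(G+\omega^*)|\le\sum_{j\le Q}\frac{\|\nabla^jP(G)\|}{j!}.$$

The last expression does not involve $\omega^*$. By (16), its expectation is at most $e^{\sqrt Q}\|P\|_2$. Hence the real or the imaginary part of $P$ has $L^2$ norm at least $e^{-CQ}$.

*Anti-concentration.* Applying (17) to that part gives

$$\mathbb P\big[|P(G)|\le2\lambda^{-6Q}\,\big|\,Z_0\big]\le CQ\lambda^{-6}\le C\lambda^{-5}.$$

On $\Omega$ and outside this event, (18) yields $|f(G)|\ge\lambda^{-6Q}$. It follows that

$$\log|k_z(Z)|\ge2\lambda A_\theta(Z)-7\lambda^{1-\kappa}\log\lambda .$$

The matching upper bound is (12). We conclude that, for large $\lambda$,

$$\mathbb P\big[Z\in\mathcal X_\Lambda^2\text{ and (2) fails at }\lambda\big]\le C\lambda^{-5}.$$

Apply the Borel–Cantelli lemma for integer $\lambda$ and Fubini's theorem for real $\lambda$. Finally, let $\Lambda\to\infty$ through the integers. ∎

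*Proof of Corollary 8.* The entire function $k_z=\sum_nc_nz^{2n}$ is even and has real coefficients, so its growth is determined in the first quadrant. By (11), its exponential type is at most $2\sup_\theta A_\theta$.

Under Assumption 5, equality holds almost surely. This follows from the preceding proof for a countable dense set of angles, since $A_\theta$ is continuous in $\theta$. The type also equals

$$\limsup_n\big((2n)!\,|c_n|\big)^{1/(2n)}=2\limsup_n\big(n!^2|c_n|\big)^{1/(2n)}.$$

For a fixed alignment, write the integral in the corollary as $I_++iI_-$ with $I_\pm\ge0$. Its modulus is $\max_\theta(I_+\cos\theta+I_-\sin\theta)$. Taking the supremum over alignments gives $\sup_\theta A_\theta$. ∎

## Appendix B. Proofs for Sections 3.3 and 4

Paths in $\mathcal X_\Lambda$ are now time-augmented, so their speeds and lengths lie in $[1,\Lambda]$.

*Proof of Lemma 11.* With $p,q$ as in Remark 2, put $e=|p|+|q|-2\langle p,q\rangle_+^{1/2}$. Then $\mathsf d^2=\inf\int e$. The elementary inequalities

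$$|p-q|^2\le(|p|+|q|)^2-4\langle p,q\rangle_+\le2|p-q|^2$$

imply

$$\tfrac12|p-q|^2\le(|p|+|q|)\,e\le2|p-q|^2 .$$

The right inequality, applied to the identity alignment, gives $\mathsf d\le C\|\dot x-\dot y\|_\infty$.

The left inequality and Cauchy–Schwarz give $\inf\int|p-q|\le2\mathsf d$. Integrating the time coordinate of $p-q$ shows that $|L_x^{-1}-L_y^{-1}|\le2\mathsf d$. Therefore

$$\inf_{\sigma,\tau}\|x\circ\sigma-y\circ\tau\|_1\le2L_x\mathsf d+|L_x-L_y|\le4\Lambda^2\mathsf d .$$

The time coordinate also gives $\|\sigma-\tau\|_\infty\le\|x\circ\sigma-y\circ\tau\|_1$. Hence $\|x-y\|_\infty\le(1+\Lambda)\|x\circ\sigma-y\circ\tau\|_1$, which proves the last claim. ∎

**Lemma 17.** *There is $\rho_0\in(0,1]$ such that, for large $\lambda$ and all $x,y\in\mathcal X_\Lambda$ with $\mathsf d(x,y)\le\rho_0$, we have $k_\lambda(x,y)>0$ and*

$$|\log k_\lambda(x,y)-2\lambda A(x,y)|\le C\lambda^{1-\kappa}.$$

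*Proof.* The upper bound is (12). For the lower bound, rescale both paths to length one and parametrize them by arc length. This replaces $\lambda$ by $\lambda\sqrt{L_xL_y}$, and the score becomes $A=1-\mathsf d^2/2$.

The unit tangents $T_x,T_y$ are uniformly $\alpha$-Hölder. Put $a(s,t)=\langle T_x(s),T_y(t)\rangle$. Choose $\delta\in(0,1)$ so that these tangents vary by at most $1/2$ on intervals of length $\delta$.

The set $\mathcal X_\Lambda$ is compact in $C^1$. On it, $\mathsf d$ is continuous and vanishes only on the diagonal, and $x\mapsto T_x$ is continuous for the supremum norm. So for small $\rho_0$, the condition $\mathsf d\le\rho_0$ implies $\|T_x-T_y\|_\infty\le1/2$. Then $a>0$ on $\{|s-t|\le\delta\}$. We also require $1-\rho_0^2/2>\sqrt{1-\delta^2}$.

Only chains with a point outside this strip contribute to $\mathcal K[\lambda^2a]-\mathcal K[\lambda^2a_+]$. We have $|a|\le1$ and $\sqrt{st}+\sqrt{(1-s)(1-t)}\le\sqrt{1-(s-t)^2}$. Hence

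$$\big|\mathcal K[\lambda^2a]-\mathcal K[\lambda^2a_+]\big|\le\lambda^2\iint_{|s-t|>\delta}J(\lambda^2st)\,J(\lambda^2(1-s)(1-t))\,ds\,dt\le\lambda^2e^{2\lambda\sqrt{1-\delta^2}}. \tag{19}$$

All terms of $\mathcal K[\lambda^2a_+]$ are nonnegative. Take the rectangles in (6) for the interpolating $r$-polygons, and keep only the chains contained in their union. On each rectangle $a_+\ge(\bar a-Cr^{-\alpha})_+$, where $\bar a$ is the constant value for the polygons. The sum over the retained chains factorizes over the rectangles. By (8) and (5),

$$\mathcal K[\lambda^2a_+]\ge\exp\big(2\lambda A-C\lambda r^{-\alpha/2}-Cr\log\lambda\big)\ge e^{2\lambda A-C\lambda^{1-\kappa}}.$$

By the choice of $\rho_0$, this is exponentially larger than (19). ∎

*Proof of Theorem 9.* Put $\ell=\log R$ and $\lambda=\sqrt{\lambda_R(x)\lambda_R(y)}$. Then $s_R(x,y)=R^{-2}k_\lambda(x,y)$.

Since $\|\mathrm{Sig}(tx)\|\le e^{tL_x}$, we have $\lambda_R(x)\ge\ell/\Lambda$. Lemma 17 with $y=x$ then gives $\lambda_R(x)L_x=\ell+O(\ell^{1-\kappa})$, uniformly on $\mathcal X_\Lambda$. Hence

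$$2\lambda A(x,y)-2\ell=-\ell\,\mathsf d(x,y)^2+O(\ell^{1-\kappa}).$$

Part 1 now follows from (12), and part 2 from Lemma 17.

The last assertion follows from Theorem 6 if $d\lambda/d\ell$ is bounded below, because the exceptional set then pulls back to a set of finite measure. The function $\psi(t)=\log\|\mathrm{Sig}(tx)\|$ is increasing, is convex in $\log t$, and satisfies $0\le\psi(t)\le tL_x$. Thus

$$t\psi'(t)\le\psi(et)-\psi(t)\le etL_x,$$

and so $d\lambda_R(x)/d\ell\ge1/(eL_x)$. The arithmetic–geometric mean inequality gives $d\lambda/d\ell\ge1/(e\sqrt{L_xL_y})$. ∎

*Proof of Corollary 12.* Choose $C_1$ so that Theorem 9 applies with $\eta\le\rho^2$. The condition $\varrho_R\le h$ means $s_R\ge R^{-2\rho^2}$. By part 2, it holds when $\mathsf d\le\rho$. By part 1, it forces $\mathsf d^2\le3\rho^2$. This proves (4).

Let $N$ be the number of training paths in the $\varrho_R$-ball around $x$. It is binomial with success probability $\phi\ge\mathbb P[\mathsf d(x,X)\le\rho]$. Condition on the training paths. If $N\ge1$, the bias is at most $L_F(2\rho)^\beta$ and the variance is at most $B/(bN)$. If $N=0$, the squared error is at most one. The pointwise bound follows from

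$$\mathbb E[N^{-1}1_{N\ge1}]\le\frac2{M\phi},\qquad\mathbb P[N=0]\le\frac1{M\phi}.$$

For the integrated risk, use Lemma 11 and the entropy of Hölder balls (Kolmogorov and Tikhomirov, 1959). They give a partition of $\mathcal X_\Lambda$ into at most $\exp(C_2\rho^{-1/\alpha})$ Borel sets of $\mathsf d$-diameter at most $\rho$. This number bounds the integral of $1/\mathbb P[\mathsf d(x,X)\le\rho]$ against the law of $X$. For $\rho=(2C_2/\log M)^\alpha$ it equals $\sqrt M$, and the stated rate follows. ∎
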